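# Honest Estimation of Extreme Values and Level Sets via Selective Sampling: What Can Replace Self-Similarity in a Symmetric Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure that stops by itself and certifies the maximum of a regression function must know, or learn, how smooth that function is. Smoothness is usually made learnable by assuming self-similarity. We ask which assumptions can take its place.

We consider models that lie in a known Hölder ball and are invariant under permutations and sign changes of the wavelet coefficients within each level. We characterize those models that admit a procedure which is correct on the model and, on every $\beta$-smooth function in the ball, attains the label complexity for known $\beta$ up to logarithmic factors. One condition governs sup-norm confidence bands. A strictly stronger one governs, for $\beta<1$, joint estimation of the maximum and its level set when a known term may be added to the function. Both compare the height of a spike with the $L_2$ distance to a Hölder ball, and both extend to give the exact polynomial overhead when adaptation fails. One algorithm attains these bounds without knowing $\beta$.

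The conditions hold for self-similar classes. They also hold for a class that covers, with high probability, any centered stationary Gaussian field on the torus having the minimal regularity. On that class, bands based on an iid uniform design cannot adapt once $\beta$ is large enough.

**Keywords:** Regression, optimization, level sets, selective sampling, honest confidence bands, self-similarity.

## 1. Introduction

Suppose that we may select points $X\in[0,1]^d$ one after another and pay for noisy labels $Y=\eta(X)+\xi$. We want the maximal value of $\eta$ and the set where it is attained, to a prescribed accuracy $\varepsilon$. The smoothness of $\eta$ is unknown, so the procedure must decide from the data when it has seen enough.

Minsker (2013) gave such a procedure. Let $\eta$ be $\beta$-Hölder with $\beta\le1$, and let its $t$-optimal set have volume $O(t^\gamma)$. His algorithm then stops after $\varepsilon^{-(2+d/\beta-\gamma)}$ labels, up to logarithmic factors, knowing only a lower bound $\nu$ for $\beta$. This is the benchmark rate even for known $\beta$ (Locatelli and Carpentier, 2018; Wang et al., 2018). The algorithm is built on adaptive confidence bands and inherits the *self-similarity* assumption of Giné and Nickl (2010): the approximation error of $\eta$ must follow one power law across scales. Minsker reads this assumption as saying that smoothness can be learned from the data. The present paper asks when that is actually possible.

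Some assumption is needed for adaptive bands (Low, 1997; Genovese and Wasserman, 2008). For passive observations, Hoffmann and Nickl (2011), Bull (2012) and Armstrong (2021) obtained sharp results on separation and self-similarity conditions. With selective sampling and a fixed budget, adaptation requires no self-similarity (Grill et al., 2015; Locatelli et al., 2017; Locatelli and Carpentier, 2018), but these methods do not certify the accuracy they reach. Work on certified optimization takes the smoothness as known (Bachoc et al., 2021; Zhao, 2026). Conditions on the spatial spread of the oscillations of $\eta$ appear as sufficient conditions in Slivkins (2011), Minsker (2012) and Bull (2015). We know of no earlier necessary and sufficient condition under selective sampling.

Our answer can be described as follows. Say that a function has a *spike* of height $t$ if it has a wavelet term of amplitude $t$ at a scale much finer than $t^{1/\beta}$. Consider a model inside a known Hölder ball that is symmetric within wavelet levels, and require the label bound on all $\beta$-smooth functions in that ball. Then, up to logarithmic factors:

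- Confidence bands can adapt at $\beta$ if and only if every function in the model with a spike of height $t$ is at $L_2$ distance at least $t^{1+d/(2\beta)}$ from the $\beta$-Hölder balls.
- For $\beta<1$, estimation of the maximum and its level set, allowing a known additive term, can adapt if and only if this distance is at least $t$.

Sufficiency does not use symmetry. It recovers Minsker's rate and extends it to classes in which different scales are unrelated. The gap between the two conditions shows that adaptive bands are not, in general, enough for adaptive maximization.

These conditions resemble the between-class modulus of Cai and Low (2004), but our models need not be convex, and under an iid design the conditions are not sufficient (Proposition 7). The reason is that selective sampling can detect an $L_2$ distance from a Hölder ball at a nearly parametric rate. For this step we use the precision sampling idea of Andoni et al. (2011); Chen et al. (2017) gave a related test of a simple null hypothesis for finitely many arms. The elimination step follows Kleinberg et al. (2008) and Minsker (2013). The main difficulty in the lower bound is that the smooth part of a function might guide the sampler to the spike. We handle it by swapping coefficients, in the spirit of Simchowitz et al. (2017), and comparing expected sampling costs.

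Section 2 contains the definitions, the main theorem and examples. Lower and upper bounds are proved in Sections 3 and 4.

## 2. Notations, assumptions and overview of results

Each design point is drawn from a distribution that may depend on earlier observations and on internal randomization. The lower bounds allow arbitrary distributions. Our algorithm uses only uniform distributions on cubes. These can be obtained by discarding unlabeled draws from any known design density that is bounded away from $0$ and $\infty$.

**Assumption 1.** *Given $X$ and the past, $\xi$ has mean zero and $\mathbb E e^{|\xi|/\sigma}\le2$, where $\sigma\ge2$ is known.*

All guarantees are required for every such noise. The lower bounds use standard normal noise, which satisfies Assumption 1.

Fix a $C^1$ tensor-product Daubechies basis on $[0,1]^d$, either boundary-corrected or periodized (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3). In the periodized case, cubes and distances are taken on the torus. Number the levels $j=1,2,\dots$, include the scaling functions in level 1, and normalize the basis functions $\psi_{jk}$, $k\in\mathcal K_j$, by $\|\psi_{jk}\|_2^2=2^{-jd}$. For some $C_0\ge1$, the following standard properties hold.

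- $2^{jd}\le|\mathcal K_j|\le C_02^{jd}$.
- $\psi_{jk}$ is bounded by $C_0$, is $C_02^j$-Lipschitz, and vanishes outside a closed cube $S_{jk}$ of side at most $C_02^{-j}$.
- The cubes of level $j$ cover $[0,1]^d$, and any cube of side $2^{-j}$ meets at most $C_0$ of them.

Write
$$\theta_{jk}(g)=2^{jd}\!\int g\psi_{jk},\qquad g_j=\sum_k\theta_{jk}(g)\psi_{jk},\qquad \bar g_m=\sum_{j<m}g_j,\qquad a_j(g)=\max_k|\theta_{jk}(g)|.$$
With $C_1=C_0^{d+1}$, we have
$$\|g_j\|_\infty\le C_1a_j(g),\qquad |\theta_{jk}(g)|\le C_1\sup_{S_{jk}}|g|.\tag{1}$$

For a summable sequence $b=(b_j)$ of nonnegative numbers, let $\Sigma(b)=\{g:a_j(g)\le b_j\text{ for all }j\}$. The $L_2$ distance to this set is attained by clipping coefficients, so
$$\operatorname{dist}(g,\Sigma(b))^2=\sum_j2^{-jd}\sum_k(|\theta_{jk}(g)|-b_j)_+^2.\tag{2}$$

The Hölder ball $\Sigma(\beta,B)$ corresponds to $b_j=B2^{-j\beta}$. For $\beta$ below the regularity of the basis, it is the usual Hölder–Zygmund ball up to a change of radius. The properties above give
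$$|g(x)-g(y)|\le C\sum_ja_j(g)\min(1,2^j\|x-y\|_\infty).$$
Hence a function in $\Sigma(\beta,B)$ is $\beta$-Hölder with constant $CB$ if $\beta<1$. If $\beta\le1$, it oscillates by at most $CBm2^{-m\beta}$ on a cube of side $2^{-m}$.

**Assumption 2.** *$\eta\in\Sigma_0:=\Sigma(\nu,B_0)$, where $\nu>0$ and $B_0\ge1$ are known.*

Constants $c,C$ may depend on the basis and on the fixed class parameters of the statement at hand. They never depend on $\varepsilon$, the confidence level, the sample size or the function.

A *model* is any subset $\mathcal F\subseteq\Sigma_0$. A *rearrangement* of $g$ is obtained by permuting its coefficients within each level and changing signs arbitrarily. A model is *symmetric* if it contains all rearrangements of its elements.

We study two tasks. In each, the procedure receives $\varepsilon>0$ and stops after a random number $N$ of labels.

- A *band procedure* returns $\hat\eta$. It is correct if $\|\hat\eta-\eta\|_\infty\le\varepsilon$.
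- A *maximization procedure* also receives a continuous function $\phi$, for instance the negative of a known cost. Put $F=\eta+\phi$, $M=\max F$ and $L_M=\{F=M\}$. The procedure returns a number $\hat M$ and a nonempty closed set $\hat L$. It is correct if
$$|\hat M-M|\le\varepsilon,\qquad L_M\subseteq\hat L\subseteq\{F\ge M-4\varepsilon\}.\tag{3}$$

For $\phi=0$, (3) is the guarantee of Theorem 14 in Minsker (2013). The following margin assumption enters only the label bounds.

**Assumption 3.** *The function $\phi$ is $\beta$-Hölder with constant $B$, and $\operatorname{Vol}\{F\ge M-t\}\le Kt^\gamma$ for all $t>0$, where $0\le\gamma\le d/\beta$.*

**Definition 1.** *A procedure is **honest** on $\mathcal F$ if, for every input and every $\eta\in\mathcal F$, it stops with a correct output with probability at least $1-\alpha$.*

**Definition 2.** *Let $\omega\ge0$. A band procedure has **overhead $\omega$ at $\beta$** if for every $B$ there is $p$ such that, for all small $\varepsilon$ and all $\eta\in\Sigma(\beta,B)\cap\Sigma_0$,*
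$$P_\eta\left(N\le\varepsilon^{-(2+d/\beta+\omega)}\log^p(1/\varepsilon)\right)\ge1-\alpha.$$
*For a maximization procedure, the exponent is $2+d/\beta-\gamma+\omega$. The bound is then required for every $B,K,\gamma$, uniformly over $\eta\in\Sigma(\beta,B)\cap\Sigma_0$ and $\phi$ satisfying Assumption 3.*

Overhead zero means adaptation up to logarithmic factors.

**Definition 3.** *Let $q\ge d/\beta$ and $r\ge2$. A model satisfies the **visibility condition** $V_\beta(q,r)$ if for every $B>0$ there is $p\ge2$ such that, for all $g\in\mathcal F$ and $j\ge p$,*
$$2^{jd}a_j(g)^q\ge j^p\quad\Longrightarrow\quad\operatorname{dist}(g,\Sigma(\beta,B))^2\ge j^{-p}a_j(g)^r.\tag{4}$$

Increasing $p$ weakens (4). It therefore suffices to verify (4) for all large $j$, and the condition is preserved under finite unions of models.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\mathcal F$ be symmetric, and let $\alpha\le1/10$, $\beta\ge\nu$ and $\omega\ge0$.*

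*(a) An honest band procedure with overhead $\omega$ at $\beta$ exists if and only if $\mathcal F$ satisfies $V_\beta(d/\beta+\omega,\ 2+d/\beta+\omega)$.*

*(b) Let $\beta<1$. An honest maximization procedure with overhead $\omega$ at $\beta$ exists if and only if $\mathcal F$ satisfies $V_\beta(d/\beta+\omega,\ 2+\omega)$.*

*Whenever such a procedure exists, Algorithm 1 is one, although it uses none of $\beta,B,K,\gamma,\omega$. Sufficiency holds without symmetry, and in (b) it also holds for $\beta=1$.*

**Remark 5.** Definition 2 asks for the label bound on the whole smooth ball, including functions outside $\mathcal F$. This excludes procedures that decode $\beta$ from an unrelated feature of the model, such as the size of a coarse coefficient. When $\mathcal F$ contains the smooth ball, as in Hoffmann and Nickl (2011), it is the usual requirement. Adding a ball $\Sigma(\beta,B)\cap\Sigma_0$ to $\mathcal F$ does not affect $V_\beta(q,r)$.

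We now give three examples.

*Self-similar functions.* Let $e_m(g)$ be one of the following: $a_m(g)$; $\|g-\bar g_m\|_\infty$; or the sup-norm error of averaging $g$, under the design distribution, over dyadic cubes of side $2^{-m}$. Fix $B_1,B_2>0$, $\varrho\ge1$ and $i_0$. Let $\mathcal S$ consist of those $g\in\Sigma_0$ for which there is $\beta_0>0$ such that

- $g\in\Sigma(\beta_0,B_1)$, and
- for every integer $i\ge i_0$, some $m\in[i,\varrho i]$ satisfies $e_m(g)\ge B_22^{-m\beta_0}$.

With fixed constants, the three choices of $e_m$ cover the conditions of Bull (2012), Giné and Nickl (2010) and Minsker (2013), respectively.

*Spatially homogeneous functions.* For $R\ge1$, let
$$\mathcal H(R)=\{g\in\Sigma_0:\ a_j(g)\le Rj^3\|g_j\|_2\text{ for all }j\}.$$
This condition imposes no relation between different levels. In particular, it allows arbitrarily long runs of empty levels.

**Lemma 6.**

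*(a) $\mathcal S$ satisfies $V_\beta(d/\beta,2)$ for all $\beta\ge\nu$. For the third choice of $e_m$, this is asserted for $\beta\le1$.*

*(b) $\mathcal H(R)$ satisfies $V_\beta(d/\beta,2)$ for all $\beta\ge\nu$.*

*(c) For the periodized basis, every continuous centered stationary Gaussian field $\eta$ on the torus satisfies*
$$P\big(\eta\in\Sigma_0\setminus\mathcal H(C\alpha^{-2})\big)\le\alpha,$$
*where $C$ depends only on the basis.*

The proof is in Appendix A. By (b) and (c), one stopping rule is correct with probability at least $1-3\alpha$ under every such Gaussian prior that gives $\Sigma_0$ mass at least $1-\alpha$. It needs no model for the covariance, and it has overhead zero.

Selecting the design is essential in this example.

**Proposition 7.** *Let the design be iid uniform, the noise standard normal and $\alpha\le1/10$. If a band procedure is honest on $\mathcal H(1)$ and $P_0(N\le n)\ge1-\alpha$, then for small $\varepsilon$,*
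$$n\ge c\min\left(\varepsilon^{-4},\ \varepsilon^{-2-d/(2\nu)}\right).$$
*In particular, overhead zero is impossible at every $\beta>\max(2\nu,d/2)$.*

The proof is in Appendix B.

*A model that separates the two tasks.* Let $0<\kappa\le d/\nu$. Let $\mathcal G_\kappa$ consist of the functions $t\sum_{k\in I}\pm\psi_{jk}$ with $j\ge1$, $t=2^{-j\nu}$ and $|I|=\lceil2^{jd}t^\kappa\rceil$. For $\beta>\nu$ and large $j$, the squared distance in (4) is of order $t^{2+\kappa}$. So $V_\beta(q,r)$ holds exactly when $q\ge d/\nu$ or $r\ge2+\kappa$.

For $\nu<\beta<1$, Theorem 4 shows that the least overheads on $\mathcal G_\kappa\cup\mathcal H(1)$ are
$$(\kappa-d/\beta)_+\ \text{ for bands},\qquad \min(\kappa,\ d/\nu-d/\beta)\ \text{ for maximization}.$$
If $\kappa\le d$, bands adapt at every such $\beta$, and maximization adapts at none.

### 2.1. Overview of estimation technique

The algorithm works in rounds with doubling budgets. With a budget of about $n$, it first finds a sequence $\hat b$ that lies below the true amplitudes $a_j(\eta)$, but is large enough that $\eta$ is within about $n^{-1/2}$ of $\Sigma(\hat b)$ in $L_2$. This step makes no use of the model.

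The algorithm then takes the largest approximation error among the functions in $\mathcal F$ that are this close to $\Sigma(\hat b)$. That number is an honest bound on the bias. It is used to shrink the search domain for the maximum, or to build the band. The visibility condition ensures that the bound becomes small early enough.

## 3. Lower bounds

Throughout this section the noise is standard normal. We write $P_f$ for the law of the full record of a sampling strategy, including its randomization, when $\eta=f$.

Fix $\beta\ge\nu$ and $B>0$. If $\beta<1$, let $H$ be a common Hölder constant for $\Sigma(\beta,2B)$, let $x_0$ be the center of the cube, and put $\phi_0(x)=-2H\|x-x_0\|_\infty^\beta$. Every $f\in\Sigma(\beta,2B)$ satisfies
$$-3H\|x-x_0\|_\infty^\beta\le f(x)+\phi_0(x)-f(x_0)\le-H\|x-x_0\|_\infty^\beta.\tag{5}$$
Thus $f+\phi_0$ satisfies the volume bound of Assumption 3 with $\gamma=d/\beta$ and $K=2^dH^{-d/\beta}$.

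**Theorem 8.** *Let $\mathcal F$ be symmetric and $\alpha\le1/10$. There are $c,C>0$ such that the following holds. Let $g\in\mathcal F$ and*
$$t=a_j(g)\ge C2^{-j\beta},\qquad D=\operatorname{dist}(g,\Sigma(\beta,B)),\qquad \varepsilon\le\frac{t}{16C_1}.$$
*Suppose that a procedure is honest on $\mathcal F$ and, at accuracy $\varepsilon$, satisfies $P_f(N\le n)\ge1-\alpha$ for all $f\in\Sigma(\beta,2B)\cap\Sigma_0$, where $n\ge1$ is an integer.*

*(a) If it is a band procedure, then $n\log(en)\,D^2\ge c$.*

*(b) If $\beta<1$ and it is a maximization procedure run with $\phi=\phi_0$, then*
$$n'\log(en')\left(D^2+\frac{t^2}{2^{jd}t^{d/\beta}}\right)\ge c,\qquad n'=n+\lceil16C_1^2t^{-2}\rceil.$$

The first lemma says that small coefficients cannot be used as cheap signposts. For a strategy with $n$ labels, let $T_{jk}$ be the number of design points in $S_{jk}$.

**Lemma 9.** *Let $I\subseteq\mathcal K_j$ be nonempty and $a>0$. Fix all coefficients of a function except those indexed by $(j,k)$, $k\in I$. Assign values $v_1,\dots,v_{|I|}\in[-a,a]$ to these positions by a uniformly random bijection $\pi$, and call the result $f_\pi$. Then, for every strategy with $n$ labels and every $l$,*
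$$\mathbb E\min(1,a^2T_{j,\pi(l)})\le Ca^2n/|I|,$$
*where the expectation is over $\pi$ and over the data generated by $f_\pi$.*

**Proof.** Put $\Delta=4C_0a$ and $n_0=\lceil1/(68\Delta^2)\rceil$. Fix $l'\ne l$ and, for the moment, $\pi$. Let $\pi'$ be $\pi$ with the positions of $l$ and $l'$ exchanged, and write $P=P_{f_\pi}$, $Q=P_{f_{\pi'}}$. The difference $f_\pi-f_{\pi'}$ is bounded by $\Delta$ and vanishes outside $U=S_{j,\pi(l)}\cup S_{j,\pi(l')}$.

Let $\chi_i$ indicate that $X_i$ is one of the first $n_0$ design points in $U$, and let $V=\sum_i\chi_i$. Let $L_i$ be the product, up to time $i$, of the likelihood ratios of $P$ to $Q$ for the first $n_0-1$ labels taken in $U$. This is a square integrable $Q$-martingale with $L_0=1$. On $\{\chi_i=1\}$, the variable $L_{i-1}$ is the full likelihood ratio of the record up to the choice of $X_i$.

Set $W=\mathbb E_Q\sum_i\chi_i(L_{i-1}-1)^2$. The first visit to $U$ contributes zero to this sum. Conditional Jensen's inequality, followed by orthogonality of martingale increments, gives
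$$W\le(n_0-1)\,\mathbb E_Q(L_n-1)^2\le(n_0-1)(e^{\Delta^2}-1)\,\mathbb E_Q\sum_i\chi_iL_{i-1}^2.$$
If $n_0=1$, then $W=0$. Otherwise $\Delta^2<1/68$, so $(n_0-1)(e^{\Delta^2}-1)\le1/34$. Since $L^2\le2(L-1)^2+2$, we get $W\le(W+\mathbb E_QV)/17$. In both cases $W\le\mathbb E_QV/16$.

By the Cauchy–Schwarz inequality,
$$\mathbb E_P\sum_i\chi_i1\{X_i\in S_{j,\pi(l)}\}\le\mathbb E_QT_{j,\pi(l)}+\sqrt{W\,\mathbb E_QV}\le\mathbb E_QT_{j,\pi'(l')}+\tfrac14\mathbb E_QV.$$
Adding the visits to the other cube yields
$$\mathbb E_PV\le\mathbb E_PT_{j,\pi(l')}+\mathbb E_QT_{j,\pi'(l')}+\tfrac14\mathbb E_QV.$$

Now average over $\pi$. The bijection $\pi'$ is also uniform and defines the same set $U$. Hence $\mathbb EV\le\frac83\mathbb ET_{j,\pi(l')}$, and so
$$\mathbb E\min(T_{j,\pi(l)},n_0)\le3\,\mathbb ET_{j,\pi(l')}.$$
This inequality is trivial for $l'=l$. Averaging over all $l'$ and using $\sum_kT_{jk}\le C_0n$ bounds its left side by $3C_0n/|I|$. Finally, $a^2n_0\ge c$ implies $\min(1,a^2T)\le Ca^2\min(T,n_0)$. ∎

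**Lemma 10.** *Let $g\in\Sigma_0$, $t=a_j(g)>2B2^{-j\beta}$ and $D=\operatorname{dist}(g,\Sigma(\beta,B))$. Let $I\subseteq\mathcal K_j$ be nonempty. Suppose that*
$$n\log(en)\,(D^2+t^2/|I|)\le c$$
*for a sufficiently small $c$. Then, for every strategy with $n$ labels, there are $f\in\Sigma(\beta,2B)\cap\Sigma_0$ and $u$ such that:*

*(i) $f+u$ and $f-u$ are rearrangements of $g$, and $|\theta_{jk}(u)|=t$ for some $k\in I$;*

*(ii) $P_f\big(\sum_{i\le n}u(X_i)^2\ge1\big)\le0.01$;*

*(iii) the total variation distance from $P_f$ to each of $P_{f+u}$ and $P_{f-u}$ is at most $0.06$.*

**Proof.** Write $\theta_{ml}=\theta_{ml}(g)$, and call this coefficient *large* if $|\theta_{ml}|>2B2^{-m\beta}$. By (2),
$$\sum_{\text{large}}2^{-md}\theta_{ml}^2\le4D^2.\tag{6}$$

Choose $l^*$ with $|\theta_{jl^*}|=t$. Permute the levels independently and uniformly by $\pi=(\pi_m)$, conditioned on $\pi_j(l^*)\in I$. Split the permuted function as $f_\pi+u_\pi$, where $u_\pi$ carries the large coefficients. Then $f_\pi\in\Sigma(\beta,2B)\cap\Sigma_0$, and (i) holds for every $\pi$.

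Since $g\in\Sigma_0$, the levels above $J$ contribute at most $C2^{-J\nu}$ to $\|u_\pi\|_\infty$. For a suitable $J\le C\log(en)$, the Cauchy–Schwarz inequality therefore gives
$$\min\Big(1,\sum_iu_\pi(X_i)^2\Big)\le0.005+CJ\sum_{m\le J}\ \sum_{l\text{ large}}\min\big(1,\theta_{ml}^2T_{m,\pi_m(l)}\big).$$

Take expectations under $f_\pi$ and apply Lemma 9 to each term with $a=|\theta_{ml}|$. This is allowed because all level-$m$ coefficients of $f_\pi$ are smaller than $a$ in absolute value. In each application we condition on the permutations of the other levels. There are three cases.

- If $m\ne j$, the permutation is uniform on $|\mathcal K_m|\ge2^{md}$ positions.
- If $m=j$ and $l\ne l^*$, condition also on $\pi_j(l^*)$. The other indices are uniformly permuted on $|\mathcal K_j|-1\ge2^{jd}/2$ positions.
- If $(m,l)=(j,l^*)$, condition also on which index occupies each position outside $I$. The remaining indices, including $l^*$, are uniformly permuted on $I$.

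By (6), the expectation is at most $0.005+CJn(D^2+t^2/|I|)\le0.01$. So some $\pi$ gives a pair $(f,u)$ with
$$z:=\mathbb E_f\min\Big(1,\sum_iu(X_i)^2\Big)\le0.01.$$
This proves (ii).

For (iii), interrupt the strategy as soon as it chooses a point that takes $\sum u(X_i)^2$ above 1, before that label is revealed. The Kullback–Leibler divergence between the interrupted records under $f$ and under $f\pm u$ is at most $z/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt z/2$. Under $f$, interruption has probability at most $z$. Hence every event $A$ satisfies $P_f(A)\le P_{f\pm u}(A)+\sqrt z/2+z$, which gives (iii). ∎

**Proof of Theorem 8.** Truncate the procedure at $n$ labels, and pad it with arbitrary queries if it stops earlier. Take $C>2B$.

(a) Suppose that $n\log(en)D^2<c$ with $c$ small. By (6), $t^2/|\mathcal K_j|\le4D^2$, so Lemma 10 applies with $I=\mathcal K_j$. Let $A^\pm$ be the event that $N\le n$ and $\|\hat\eta-(f\pm u)\|_\infty>\varepsilon$. Both $f+u$ and $f-u$ belong to $\mathcal F$, so $P_f(A^\pm)\le\alpha+0.06\le0.16$.

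By (1), $\|u\|_\infty\ge t/C_1>\varepsilon$. Hence $\{N\le n\}\subseteq A^+\cup A^-$, which contradicts $P_f(N\le n)\ge0.9$.

(b) Put $h=c't^{1/\beta}$, with $c'$ so small that $h\le1/4$ and $3H(2h)^\beta\le t/(2C_1)$. Let $I$ index the cubes $S_{jk}$ that meet $\{\|x-x_0\|_\infty\le h\}$. They cover this set, so $|I|\ge c2^{jd}t^{d/\beta}$. If $C$ is large enough, then $C_02^{-j}\le h$, and all these cubes lie within $2h$ of $x_0$.

Extend the strategy to $n'$ labels as follows. If $N\le n$, spend the additional $n'-n$ labels at the lexicographically smallest point $\hat x$ of $\hat L$. If the claimed inequality fails, Lemma 10 applies to the extended strategy.

By (1), $|u(x)|\ge t/C_1$ at some $x$ within $2h$ of $x_0$. Choose the sign in $g'=f\pm u\in\mathcal F$ so that $g'(x)\ge f(x)+t/C_1$. The left inequality in (5) gives
$$\max(g'+\phi_0)\ge f(x_0)+\frac{t}{2C_1}.$$

Suppose that $N\le n$ and the output is correct for $g'$. Then $(g'+\phi_0)(\hat x)\ge f(x_0)+t/(4C_1)$. The right inequality in (5) forces $|u(\hat x)|\ge t/(4C_1)$, and hence $\sum_{i\le n'}u(X_i)^2\ge1$. By (ii), this has $P_f$-probability at most $0.01$.

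By honesty and (iii), the event that $N\le n$ and the output is incorrect for $g'$ has $P_f$-probability at most $0.16$. Thus $P_f(N\le n)\le0.17$, a contradiction. ∎

**Proof of necessity in Theorem 4.** Fix $B$ and put $q=d/\beta+\omega$. Let $p_0\ge0$ be the logarithmic exponent from Definition 2. For bands we use radius $2B$. For maximization we use radius $\max(2B,2H)$ and the margin parameters stated after (5). Put $p=p_0+2$.

Let $g\in\mathcal F$, let $j$ be large, and suppose that $t=a_j(g)$ satisfies $2^{jd}t^q\ge j^p$. Then
$$t\le B_02^{-j\nu}\le1,\qquad \log(1/t)\le Cj,\qquad 2^{jd}t^{d/\beta}\ge j^pt^{-\omega}\ge j^p.$$
So Theorem 8 applies with $\varepsilon=t/(16C_1)$, and this $\varepsilon$ is small uniformly in $g$.

For bands, we may take $n\le Ct^{-(2+d/\beta+\omega)}j^{p_0}$. Part (a) gives $D^2\ge c\,j^{-p_0-1}t^{2+d/\beta+\omega}$.

For maximization, $\gamma=d/\beta$, so we may take $n'\le Ct^{-2-\omega}j^{p_0}$. Part (b) gives
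$$c\le t^{-2-\omega}j^{p_0+1}D^2+j^{p_0+1-p}.$$
The last term equals $1/j$. In both cases, (4) follows for all large $j$. ∎

## 4. Upper bounds

In this section $\mathcal F\subseteq\Sigma_0$ is arbitrary.

### 4.1. Preliminary results

**Lemma 11.** *For any $t>0$ and $\ell\ge1$, a coefficient $\theta_{jk}(\eta)$ can be estimated to accuracy $t$, with failure probability at most $2e^{-\ell}$, from $\lceil C_2\ell\min(t,1)^{-2}\rceil$ fresh labels. The constant $C_2$ depends only on known quantities.*

**Proof.** Draw $X$ uniformly from $S_{jk}$. The variable $2^{jd}\operatorname{Vol}(S_{jk})\psi_{jk}(X)Y$ has mean $\theta_{jk}(\eta)$. Its sub-exponential norm is bounded by a known constant, by Assumptions 1 and 2. By Bernstein's inequality, an average of $n$ such variables deviates from its mean by more than $t\le1$ with probability at most $2e^{-cnt^2}$. ∎

In round $s\ge1$, all estimates use Lemma 11 with $\ell=\ell_s$, where
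$$J_s=\lceil s/\nu\rceil,\qquad \ell_s=\log\frac{3(J_s+s)4^s}{\alpha}.$$
Note that $s\le\ell_s\le C(s+\log(1/\alpha))$.

### 4.2. Model selection

Put $n=2^s$ and $t_i=B_0\sqrt{i/n}$. For each $j\le J_s$, draw $k_1,\dots,k_n$ independently and uniformly from $\mathcal K_j$. Estimate $\theta_{jk_i}(\eta)$ to accuracy $t_i$, and call the estimate $\hat\theta_{j,i}$. Define
$$\hat b_j=\max_{i\le n}\,(|\hat\theta_{j,i}|-t_i)_+\quad(j\le J_s),\qquad \hat b_j=0\quad(j>J_s).\tag{7}$$
A few coefficients are thus measured precisely and many are measured crudely. The cost is at most $CJ_s\ell_s\sum_in/i\le Cs^2\ell_s2^s$ labels.

**Proposition 12.** *There is a known constant $C_3$ such that the following holds for every $\eta\in\Sigma_0$. Outside an event of probability at most $J_se^{-\ell_s}$, if all estimates in (7) have their stated accuracy, then*
$$\hat b_j\le a_j(\eta)\ \text{ for all }j,\qquad \operatorname{dist}(\eta,\Sigma(\hat b))^2<\rho_s^2:=C_3s\ell_s2^{-s}.\tag{8}$$

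**Proof.** The first assertion is immediate. For the second, fix $j\le J_s$ and define
$$G(z)=|\mathcal K_j|^{-1}\sum_k(|\theta_{jk}(\eta)|-z)_+^2,\qquad G_*=4B_0^2(\ell_s+1)/n.$$
The function $G$ is continuous, nonincreasing and eventually zero. We claim that $G(\hat b_j)\le G_*$ outside an event of probability $e^{-\ell_s}$.

This is clear if $G(0)\le G_*$. Otherwise, choose $z>0$ with $G(z)=G_*$ and put
$$Z_i=\frac{n\,(|\theta_{jk_i}(\eta)|-z)_+^2}{4B_0^2}.$$
These variables are iid, take values in $[0,n]$, and have mean $\ell_s+1$. Therefore
$$P(Z_i<i\text{ for all }i\le n)\le\exp\Big(-\sum_{i\le n}P(Z_1\ge i)\Big)=e^{-\mathbb E\lfloor Z_1\rfloor}\le e^{-\ell_s}.$$
If $Z_i\ge i$ for some $i$, then $|\theta_{jk_i}(\eta)|\ge z+2t_i$, so $\hat b_j\ge z$. This proves the claim.

By (2), the squared distance is then at most $C_0J_sG_*+C4^{-J_s\nu}\le Cs\ell_s2^{-s}$. ∎

The model enters the algorithm only through the bias bounds
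$$\hat E_m=\sup\big\{\|g-\bar g_m\|_\infty:\ g\in\mathcal F,\ \operatorname{dist}(g,\Sigma(\hat b))<\rho_s\big\},\tag{9}$$
where $\sup\emptyset=0$. They are lower semicontinuous functions of $\hat b$, hence measurable. We always have $\hat E_m\le C2^{-m\nu}$. If (8) holds and $\eta\in\mathcal F$, then $\|\eta-\bar\eta_m\|_\infty\le\hat E_m$ for all $m$.

### 4.3. Estimation procedure: details and analysis

> **Algorithm 1.**
>
> For $s=1,2,\dots$, compute (7) and (9) from fresh labels, and then make the runs below. Abandon a run before any step that would take its own label count above $2^s$. Stop at the first run that returns an output.
>
> **Band (one run).** Let $m$ be least with $\hat E_m\le\varepsilon/2$. Estimate all coefficients of levels $j<m$ to accuracy $\varepsilon/(2C_1m)$, and return the corresponding wavelet sum.
>
> **Maximization (one run for each $\mu\in\{1/s,2/s,\dots,1\}$).** Put $\hat A_1=[0,1]^d$. For $m=1,2,\dots$:
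>
> 1. Set $\delta_m=\max(\hat E_m,\ s2^{-m\mu},\ \varepsilon/2)$.
> 2. Estimate to accuracy $\delta_m/(C_1m)$ all $\theta_{jk}(\eta)$ with $j<m$ and $S_{jk}\cap\hat A_m\ne\emptyset$. Let $\hat F_m$ be their wavelet sum plus $\phi$.
> 3. Set $\hat M_m=\max_{\hat A_m}\hat F_m$ and $\hat A_{m+1}=\{x\in\hat A_m:\hat F_m(x)\ge\hat M_m-4\delta_m\}$.
> 4. If $\delta_m=\varepsilon/2$, return $\hat M=\hat M_m$ and $\hat L=\hat A_{m+1}$.

The term $s2^{-m\mu}$ is not needed for honesty. It keeps the search efficient, including on smooth functions outside the model.

**Theorem 13.** *Under Assumptions 1 and 2, Algorithm 1 is honest on $\mathcal F$. Suppose in addition that $\mathcal F$ satisfies $V_\beta(q,r)$ and that $\eta\in\Sigma(\beta,B)\cap\Sigma_0$. For maximization, suppose also that $\beta\le1$ and Assumption 3 holds. Then, for $\varepsilon\le\varepsilon_0$ and with probability at least $1-\alpha$,*
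$$N\le\varepsilon^{-\zeta}\log^{p'}\frac1{\alpha\varepsilon},\qquad \zeta=\begin{cases}\max(r,\ 2+q)&\text{for bands},\\ \max(r,\ 2+q-\gamma)&\text{for maximization}.\end{cases}$$
*Here $\varepsilon_0$ and $p'$ do not depend on $\alpha$, $\eta$ or $\phi$.*

Substituting the values of $q$ and $r$ from Theorem 4, and using $\gamma\le d/\beta$, gives the sufficiency part of that theorem.

**Proof.** Round $s$ makes at most $(J_s+s)2^s$ estimates. By Lemma 11, applied conditionally on the past, and by Proposition 12, the probability that one of them or (8) fails is at most
$$3(J_s+s)2^se^{-\ell_s}=\alpha2^{-s}.$$
We work on the event that no failure occurs in any round. It has probability at least $1-\alpha$.

*Honesty.* Consider a maximization run in which
$$\|\eta-\bar\eta_m\|_\infty\le\delta_m\quad\text{for all }m.\tag{10}$$
By (1), $|\hat F_m-F|\le2\delta_m$ on $\hat A_m$. Induction on $m$ then gives
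$$|\hat M_m-M|\le2\delta_m,\qquad L_M\subseteq\hat A_{m+1}\subseteq\{F\ge M-8\delta_m\}.\tag{11}$$
If $\eta\in\mathcal F$, then (10) holds in every run, so any output satisfies (3). Likewise, a returned band has bias and estimation error at most $\varepsilon/2$ each.

The algorithm always stops. Indeed, $\hat E_m\le C2^{-m\nu}$. So, for fixed $\varepsilon$ and $\alpha$, the band run and the run with $\mu=1$ need a number of labels that is at most polynomial in $s$.

*Size of the bias bounds.* Now let $\eta\in\Sigma(\beta,B)\cap\Sigma_0$. Take $p$ from Definition 3, and put $\lambda=d/q\le\beta$. Consider a round $s$ with
$$2^s\ge\varepsilon^{-\zeta}\ell_s^{p_1},\tag{12}$$
where $p_1$ is a sufficiently large constant. Since $2^s\ge1/\varepsilon$, we can make $s$ exceed any given constant by decreasing $\varepsilon_0$.

By (8), $\Sigma(\hat b)\subseteq\Sigma(\beta,B)$. Every $g$ in the supremum (9) is therefore within $\rho_s$ of $\Sigma(\beta,B)$. For $p\le j\le J_s$, condition (4) gives
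$$a_j(g)\le\max\Big(J_s^{p/q}2^{-j\lambda},\ (J_s^p\rho_s^2)^{1/r}\Big).$$
For $j<p$ and for $j>J_s$, use $a_j(g)\le B_02^{-j\nu}$. Summing over $j\ge m$, we obtain
$$\hat E_m\le Cs^{p/q}2^{-m\lambda}+Cs(s^p\rho_s^2)^{1/r}+C2^{-s}.$$
Because $\zeta\ge r$, (12) makes the sum of the last two terms at most $\varepsilon/4$. With $\Lambda=s^{p/q+2}$, it follows that
$$\hat E_m\le\max(\Lambda2^{-m\lambda},\ \varepsilon/2).\tag{13}$$
Let $m^*$ be least with $\Lambda2^{-m^*\lambda}\le\varepsilon/2$. Then $2^{m^*\lambda}\le C\Lambda/\varepsilon$ and $m^*\le Cs$.

*Cost of the band.* By (13), the chosen level is at most $m^*$. The run needs at most
$$C2^{m^*d}\ell_ss^2\varepsilon^{-2}\le C\ell_ss^2\Lambda^q\varepsilon^{-2-q}$$
labels. By (12), this is at most $2^s$.

*Cost of maximization.* Consider the run with $\mu=\lfloor s\lambda\rfloor/s$. Since
$$\|\eta-\bar\eta_m\|_\infty\le CB2^{-m\beta}\le s2^{-m\mu},$$
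(10) and (11) hold whether or not $\eta\in\mathcal F$. For $m\le m^*$ we also have $2^{-m\mu}\le C2^{-m\lambda}$. Together with (13), this gives
$$2^{-m\lambda}\le\delta_m\le\max(\Lambda2^{-m\lambda},\ \varepsilon/2).$$
So the run ends by step $m^*$ unless it is abandoned.

Step 1 uses no labels. Let $2\le m\le m^*$. On a dyadic cube of side $2^{-m}$, the function $F$ oscillates by at most $Cm2^{-m\beta}\le\Lambda2^{-m\lambda}$. By (11), every such cube that meets $\hat A_m$ lies in $\{F\ge M-17\Lambda2^{-m\lambda}\}$. Assumption 3 bounds the number of these cubes by $C\Lambda^\gamma2^{m(d-\lambda\gamma)}$.

Each cube meets at most $C_0m$ supports of levels below $m$. Each coefficient costs at most $C\ell_sm^22^{2m\lambda}$ labels. Since $d=\lambda q$ and $\gamma\le q$, the run needs at most
$$C\ell_ss^3\Lambda^\gamma\sum_{m\le m^*}2^{m\lambda(2+q-\gamma)}\le C\ell_ss^3\Lambda^{2+q}\varepsilon^{-(2+q-\gamma)}$$
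labels. Again, (12) makes this at most $2^s$.

*Total cost.* In both tasks, the algorithm stops no later than any round satisfying (12). Put $\ell=\log(1/(\alpha\varepsilon))$. For small $\varepsilon$, the round
$$s=\big\lceil\zeta\log_2(1/\varepsilon)+(p_1+1)\log_2\ell\big\rceil$$
has $\ell_s\le C\ell$ and satisfies (12). All rounds up to this one use at most $Cs^2\ell_s2^s\le\varepsilon^{-\zeta}\ell^{p_1+5}$ labels. ∎

**Remark 14.** Bands with a fixed budget $n$ follow as well. Run the algorithm for each $\varepsilon=2^{-i}$, $1\le i\le\log_2n$, with confidence parameter $\alpha/\log_2n$ and at most $n/\log_2n$ labels. Report the narrowest completed band, or the trivial band if none is completed. This band is honest on $\mathcal F$. Under $V_\beta(d/\beta,2+d/\beta)$, its width on $\Sigma(\beta,B)\cap\Sigma_0$ is at most $n^{-\beta/(2\beta+d)}$ up to logarithmic factors, with probability at least $1-\alpha$.

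## 5. Concluding remarks

For symmetric models, what matters is the $L_2$ distance from the smooth ball that accompanies a spike. Self-similarity produces this distance through roughness at coarser scales. Spatial homogeneity produces it through roughness at other locations, which selective sampling detects even where an iid design cannot.

The characterization has limits. We have not determined the powers of the logarithms. Necessity uses symmetry of the model and the label bound on the whole smooth ball. For maximization it also uses the additive term $\phi_0$ and the returned set. We therefore do not claim necessity for procedures that handle only $\phi=0$ or that estimate only $M$.

For a general model, the supremum (9) may be hard to compute. For $\mathcal H(R)$ it has the explicit upper bound
$$C_1\sum_{j\ge m}\min\Big(B_02^{-j\nu},\ Rj^3\big(\sqrt{C_0}\,\hat b_j+\rho_s\big)\Big).$$

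## Appendix A. Proof of Lemma 6

For (a) and (b), fix $B$ and put $t=a_j(g)$ and $D=\operatorname{dist}(g,\Sigma(\beta,B))$. With $q=d/\beta$, the premise of (4) reads
$$t\ge j^{p\beta/d}2^{-j\beta}.\tag{14}$$

(a) Each choice of $e_m$ is a seminorm. It satisfies $e_m(g)\le C\sum_ia_i(g)$ in general, and $e_m(f)\le Cm2^{-m\beta}$ for $f\in\Sigma(\beta,B)$.

Let $f$ be the point of $\Sigma(\beta,B)$ nearest to $g$. Then $a_i(g-f)\le\min(2^{id/2}D,\ B_02^{-i\nu})$. Summing over $i$ gives
$$e_m(g)\le Cm2^{-m\beta}+CD^\tau,\qquad \tau=\frac{2\nu}{2\nu+d}.\tag{15}$$

Put $\vartheta=\tau\nu/(2\varrho\beta)$ and $i=\lceil\vartheta j\rceil$. For large $j$, choose $m\in[i,\varrho i]$ with $e_m(g)\ge B_22^{-m\beta_0}$. From (14) and $t\le B_12^{-j\beta_0}$, we get
$$2^{j(\beta-\beta_0)}\ge j^{p\beta/d}/B_1.$$
For $p$ and $j$ large enough, this implies $\beta_0<\beta$ and $2^{m(\beta-\beta_0)}\ge j^2$. Since $m\le Cj$, the first term in (15) is then at most $\frac12B_22^{-m\beta_0}$. Hence
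$$D^\tau\ge c2^{-m\beta_0}\ge c2^{-m\beta}\ge c2^{-\tau\nu j/2}.$$
So $D^2\ge c2^{-\nu j}$. For large $j$, this exceeds $B_0^22^{-2\nu j}\ge t^2$.

(b) Projecting onto level $j$ and using (14), we obtain
$$D\ge\|g_j\|_2-\sqrt{C_0}\,B2^{-j\beta}\ge t\left(\frac1{Rj^3}-\sqrt{C_0}\,Bj^{-p\beta/d}\right).$$
If $p>\max(3d/\beta,6)$ and $j$ is large, then $D^2\ge t^2/(4R^2j^6)\ge j^{-p}t^2$.

(c) Each level of the periodized basis is a union of families of translates of a single function, and each family has at least $2^{jd}$ members. By stationarity, the coefficients in a family have equal variances. Let $v_j$ be the largest standard deviation at level $j$; we may assume $v_j>0$. Put $\alpha_j=\alpha/(4j^2)$.

By the Gaussian tail bound, with probability at least $1-\alpha_j$,
$$a_j(\eta)\le v_j\sqrt{2\log(2|\mathcal K_j|/\alpha_j)}.$$

In a family attaining $v_j$, each coefficient has absolute value at most $\alpha_jv_j/2$ with probability at most $\alpha_j/2$. By Markov's inequality, with probability at least $1-\alpha_j$, at least half of the family exceeds this threshold. No independence is needed here. On that event, $\|\eta_j\|_2^2\ge\alpha_j^2v_j^2/8$.

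The two bounds together give $a_j(\eta)\le C\alpha^{-2}j^3\|\eta_j\|_2$. Since $\sum_j2\alpha_j\le\alpha$, the claim follows. ∎

## Appendix B. Proof of Proposition 7

We use Ingster's second moment method (Ingster and Suslina, 2003). Put $t=3C_1\varepsilon$, and let $j$ be largest with $t\le2^{-j\nu}$. For a vector of signs $w$, let $g_w=t\sum_kw_k\psi_{jk}$. Both $0$ and $g_w$ belong to $\mathcal H(1)$, and $\|g_w\|_\infty\ge3\varepsilon$ by (1).

The event $\{N\le n,\ \|\hat\eta\|_\infty\le\varepsilon\}$ has probability at least $0.8$ under $P_0$ and at most $0.1$ under each $P_{g_w}$. Let $\bar P$ be the uniform mixture of the $P_{g_w}$ on $n$ observations. Its total variation distance from $P_0$ is at least $0.7$, so $\chi^2(\bar P,P_0)\ge1$.

For independent uniform sign vectors $w$ and $w'$, and small $\varepsilon$,
$$1+\chi^2(\bar P,P_0)=\mathbb E\Big(\int e^{g_wg_{w'}}\Big)^n\le e^{Cnt^4}\,\mathbb E\exp\Big(nt^22^{-jd}\sum_kw_kw_k'\Big)\le\exp\big(Cnt^4+Cn^2t^42^{-jd}\big).$$
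Hence $n\ge c\min(t^{-4},\ t^{-2}2^{jd/2})$. Since $2^j\ge ct^{-1/\nu}$, the proposition follows. ∎
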